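\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\Z}{{\bm Z}}

\title{\Large\sc A linear proof of the triangular inequality for\\
normalized information-based divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract}

\begin{center}
{\small\begin{minipage}{12cm}
Coeurjolly, Drouilhet and Robineau gave conditions on a complexity term $C$
under which $C-I$ and $1-I/C$ are metrics, $I$ being the mutual information.
We prove both statements by reading one linear inequality at two values of a
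parameter. No common denominator is constructed and no fractions are compared.
The same idea gives their relaxed triangular inequality and their redundancy
bounds.
\end{minipage}}
\end{center}

\noindent{\it Keywords and phrases}. Mutual information, complexity term,
normalized metric, triangular inequality, redundancy.

\section{Introduction}

Mutual information measures how much two random vectors have in common.
Subtracting it from the joint entropy, or from the larger marginal entropy,
produces a distance. Less obviously, one still has a distance after dividing by
that same quantity. This goes back to \citet{Rajski} in the first case and to
\citet{Horibe} in the second. \citet{Li} treat the algorithmic setting,
\citet{Kraskov} give a separate proof for each of the two Shannon versions, and
\citet{Chen} study normalizations axiomatically.

\citet{CDR} unified these results by allowing a general complexity term $C$.
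Their central result, Proposition~10 in the arXiv numbering used throughout,
gives conditions on $C$ under which $\Delta=C-I$ and $\delta=1-I/C$ satisfy the
triangular inequality. They first treat $\Delta$, then use its triangular
defect to build a denominator larger than the three complexity terms, and
finally move each of the three fractions to that denominator. The shortest
other general argument that we know, due to \citet{Sra} and stated abstractly
by \citet[Lemma~5]{KH}, uses the same denominator. For the Jaccard distance,
the proof of \citet{Gilbert}, extended to lattices by \citet{Badica}, also
passes to a larger denominator, while \citet[Theorem~3]{Kosub} cross-multiplies
and needs two auxiliary product inequalities.

These proofs are already short, but their main construction can be removed.
Consider the affine function
\[
s\longmapsto(1-s)C-I .
\]
Its value at $0$ is $\Delta$ and its root is $\delta$. Being linear in $C$ and
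$I$, it inherits a three-point inequality by mere addition. At $s=0$ this is
the triangular inequality for $\Delta$. At the sum of two roots it gives the
triangular inequality for $\delta$.

Trading a ratio for a difference with a parameter is a standard device of
fractional programming \citep{Dinkelbach}. The inequalities that we add are of
the type used by \citet{Matthews} for partial metrics, and their stability
under positive combinations is recorded by \citet{Deza}. What we have not met
elsewhere is the choice of the parameter, and the resulting proof.

Section~\ref{sec-def} collects the definitions. The whole proof consists of
Section~\ref{sec-main} and the one-line identity~\eqref{affine}. The remainder
is not needed for it: Section~\ref{sec-relaxed} deals with the relaxed
inequality, and Section~\ref{sec-pred} with redundancy.

\section{Information-based divergences}\label{sec-def}

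\subsection{Notation}

Let $\Gamma$ be the set of discrete random vectors with finite entropy on a
given probability space. We write $H_\X$, $H_{\X,\Y}$ and $H_{\X|\Y}$ for the
entropy, joint entropy and conditional entropy, and
\[
I_{\X,\Y}=H_\X-H_{\X|\Y}=H_\X+H_\Y-H_{\X,\Y}\ge0
\]
for the mutual information. The notation $\X\sim\Y$ means
$H_{\X|\Y}=H_{\Y|\X}=0$. We use three textbook facts \citep{Cover}: entropies
are nonnegative, they obey the chain rule, and conditioning does not increase
them.

\subsection{Definition and examples}

\begin{definition}[\citealp{CDR}]
A \emph{complexity term} is a symmetric real function $C$ on $\Gamma^2$ such
that $C_{\X,\Y}\ge I_{\X,\Y}$, with equality exactly when $\X\sim\Y$. Its
\emph{information-based divergence} and \emph{normalized information-based
divergence} are
\[
\Delta_{\X,\Y}=C_{\X,\Y}-I_{\X,\Y}
\qquad\text{and}\qquad
\delta_{\X,\Y}=1-\frac{I_{\X,\Y}}{C_{\X,\Y}},
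\]
with $\delta_{\X,\Y}=0$ if $C_{\X,\Y}=0$.
\end{definition}

Thus $0\le\delta\le1$, $\Delta=\delta C$, and for every real $s$
\begin{equation}\label{affine}
(1-s)\,C_{\X,\Y}-I_{\X,\Y}=(\delta_{\X,\Y}-s)\,C_{\X,\Y}.
\end{equation}
This includes the case $C_{\X,\Y}=0$, in which both sides vanish.

With $m=\min(H_\X,H_\Y)$, $M=\max(H_\X,H_\Y)$ and $0\le\alpha<1$, our examples
are
\[
C^E=H_{\X,\Y},\qquad C^I=M,\qquad C^{S,\alpha}=\alpha m+(1-\alpha)M,\qquad
C^{D,\alpha}=\Big(\frac{\alpha}{m}+\frac{1-\alpha}{M}\Big)^{-1},
\]
the last being considered on vectors of positive entropy. A divergence carries
the superscript of its complexity term. In the first two cases we write
$D^E,d^E$ (entropy distances) and $D^I,d^I$ (information distances) in place of
$\Delta,\delta$. In particular $D^I_{\X,\Y}=\max(H_{\X|\Y},H_{\Y|\X})$.

\section{Metric properties}

\subsection{Around the triangular inequality}\label{sec-main}

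Here is Proposition~10 of \citet{CDR}.

\begin{proposition}\label{main}
Let $C$ be a complexity term such that, for all $\X,\Y,\Z\in\Gamma$,
\begin{equation}\label{A}
C_{\X,\Y}\le C_{\X,\Z}+C_{\Y,\Z}-H_\Z .
\end{equation}

\noindent$(i)$ Then $\Delta_{\X,\Y}\le\Delta_{\X,\Z}+\Delta_{\Y,\Z}$ for all
$\X,\Y,\Z\in\Gamma$.

\noindent$(ii)$ If also, for all $\X,\Z\in\Gamma$,
\begin{equation}\label{B}
C_{\X,\Z}\ge\max(H_\X,H_\Z),
\end{equation}
then $\delta_{\X,\Y}\le\delta_{\X,\Z}+\delta_{\Y,\Z}$ for all
$\X,\Y,\Z\in\Gamma$.
\end{proposition}

\begin{proof}
Subtract $H_\X$ from both ends of the classical chain
$H_{\X|\Y}\le H_{\X,\Z|\Y}=H_{\X|\Y,\Z}+H_{\Z|\Y}\le H_{\X|\Z}+H_{\Z|\Y}$
to get
\begin{equation}\label{S}
-I_{\X,\Y}\le-I_{\X,\Z}-I_{\Y,\Z}+H_\Z .
\end{equation}
For $s\le1$, add $1-s$ times \eqref{A} to \eqref{S}. By \eqref{affine} the sum
is
\begin{equation}\label{key}
(\delta_{\X,\Y}-s)\,C_{\X,\Y}\le
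(\delta_{\X,\Z}-s)\,C_{\X,\Z}+(\delta_{\Y,\Z}-s)\,C_{\Y,\Z}+sH_\Z .
\end{equation}
At $s=0$ this is $(i)$. At $s=\delta_{\X,\Z}+\delta_{\Y,\Z}$ the right-hand
side equals
\[
\delta_{\Y,\Z}\,(H_\Z-C_{\X,\Z})+\delta_{\X,\Z}\,(H_\Z-C_{\Y,\Z}),
\]
which is at most $0$ by \eqref{B}. If $\delta_{\X,\Y}$ exceeded this $s$, then
$s<1$ and $C_{\X,\Y}>0$, so \eqref{key} would hold with a positive left-hand
side. This proves $(ii)$.
\end{proof}

Both divergences are symmetric and vanish exactly on equivalent pairs. Under
the respective hypotheses they are therefore metrics on $\Gamma/\!\sim$.

\begin{remark}
Part $(ii)$ does not pass through part $(i)$. It uses the entropy inequality
\eqref{S} once, the hypothesis \eqref{A} once, and each of
$C_{\X,\Z}\ge H_\Z$ and $C_{\Y,\Z}\ge H_\Z$ once, and makes no further
estimate. Indeed, with $a=\delta_{\X,\Z}$ and $b=\delta_{\Y,\Z}$, the argument
amounts to the identity
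\begin{align*}
(a+b-\delta_{\X,\Y})\,C_{\X,\Y}
={}&\big[I_{\X,\Y}-I_{\X,\Z}-I_{\Y,\Z}+H_\Z\big]\\
&+(1-a-b)\big[C_{\X,\Z}+C_{\Y,\Z}-H_\Z-C_{\X,\Y}\big]\\
&+b\,\big[C_{\X,\Z}-H_\Z\big]+a\,\big[C_{\Y,\Z}-H_\Z\big],
\end{align*}
whose brackets are the slacks in these four inequalities.
\end{remark}

The examples in Corollary~11 of \citet{CDR} can be checked without
distinguishing cases according to the order of the three entropies.

\begin{corollary}\label{examples}
$(i)$ $C^E$ and $C^I$ satisfy \eqref{A} and \eqref{B}, so $D^E$, $d^E$, $D^I$
and $d^I$ are metrics.

$(ii)$ $C^{S,\alpha}$ satisfies \eqref{A} exactly when $\alpha\le\frac12$, and
$\Delta^{S,\alpha}$ is then a metric.

$(iii)$ Each of \eqref{A} and \eqref{B} is preserved by convex combinations of
complexity terms.
\end{corollary}

\begin{proof}
For $C^E_{\X,\Y}=H_\X+H_\Y-I_{\X,\Y}$, condition \eqref{A} is \eqref{S}. Since
$C^{S,\alpha}_{\X,\Y}=\frac12(H_\X+H_\Y)+(\frac12-\alpha)|H_\X-H_\Y|$,
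condition \eqref{A} for this term reads
\[
\big(\tfrac12-\alpha\big)\big(|H_\X-H_\Z|+|H_\Y-H_\Z|-|H_\X-H_\Y|\big)\ge0 .
\]
The second factor is nonnegative, and is positive when $H_\X=H_\Y\ne H_\Z$.
This proves $(ii)$ and covers $C^I=C^{S,0}$. Condition \eqref{B} holds for
$C^E$ and $C^I$ because $C^E\ge C^I=M$. Part $(iii)$ follows by averaging the
inequalities.
\end{proof}

\subsection{Around the relaxed triangular inequality}\label{sec-relaxed}

For $c\ge1$, say that a divergence $F$ is \emph{$c$-triangular} if
$F_{\X,\Y}\le c\,(F_{\X,\Z}+F_{\Y,\Z})$ for all $\X,\Y,\Z$. This is the
property \textbf{[P6bis($\Gamma^2,c$)]} of \citet{CDR}. The weights $1-a-b$,
$a$, $b$ found above also prove their Proposition~12.

\begin{proposition}\label{relaxed}
Let $C$ be a complexity term, let $c\ge1$, and put
\[
V=c\,C_{\X,\Z}+c\,C_{\Y,\Z}-H_\Z-(c-1)(I_{\X,\Z}+I_{\Y,\Z}).
\]
If $V\ge C_{\X,\Y}$ for every triple, then $\Delta$ is $c$-triangular. If
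$V\ge\max(C_{\X,\Y},C_{\X,\Z},C_{\Y,\Z})$ for every triple, then so is
$\delta$.
\end{proposition}

\begin{proof}
By \eqref{S}, $V\le I_{\X,\Y}+c\Delta_{\X,\Z}+c\Delta_{\Y,\Z}$, which gives the
first claim. For the second, put $a=c\,\delta_{\X,\Z}$ and
$b=c\,\delta_{\Y,\Z}$. There is nothing to prove unless $a+b<1$ and
$C_{\X,\Y}>0$. As an average is at most the maximum,
\begin{equation}\label{average}
(1-a-b)\,C_{\X,\Y}+a\,C_{\X,\Z}+b\,C_{\Y,\Z}\le V\le
I_{\X,\Y}+a\,C_{\X,\Z}+b\,C_{\Y,\Z}.
\end{equation}
Cancelling leaves $(1-a-b)\,C_{\X,\Y}\le I_{\X,\Y}$, that is,
$\delta_{\X,\Y}\le a+b$.
\end{proof}

\begin{remark}
The same line proves the abstract lemma of \citet[Lemma~5]{KH}. There $\Delta$
is any metric, $I$ is any nonnegative symmetric function with
$I_{\X,\Z}\le I_{\X,\Y}+\Delta_{\Y,\Z}$, and $C=I+\Delta$. These assumptions
give \eqref{average} with $c=1$ and
$V=I_{\X,\Y}+\Delta_{\X,\Z}+\Delta_{\Y,\Z}$.
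\end{remark}

Corollaries~13 and~15 of \citet{CDR} provide the constant $\alpha/(1-\alpha)$
for $\Delta^{S,\alpha}$ when $\alpha>\frac12$, and the constant
$1/\min(\alpha,1-\alpha)$ for $\delta^{D,\alpha}$. The first rests on a case
analysis and the second on a further criterion, their Proposition~14.
Comparison with a metric, which they use for other examples, avoids both and
yields the best constants.

\begin{corollary}
$(i)$ For $\alpha>\frac12$, $\Delta^{S,\alpha}$ is $c$-triangular with
$c=\frac1{2(1-\alpha)}$.

$(ii)$ $\delta^{D,\alpha}$ is $c$-triangular with $c=\frac1{1-\alpha}$.

\noindent Neither constant can be lowered in general.
\end{corollary}

\begin{proof}
If $k_1G\le F\le k_2G$ with $G$ a metric and $k_1>0$, then
$F_{\X,\Y}\le k_2(G_{\X,\Z}+G_{\Y,\Z})\le\frac{k_2}{k_1}(F_{\X,\Z}+F_{\Y,\Z})$.
Let $u=m-I$ and $v=M-I$, so that $0\le u\le v$, $D^E=u+v$ and $d^I=v/M\ge u/m$.
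Then
\begin{gather*}
(1-\alpha)D^E\le\Delta^{S,\alpha}=\alpha u+(1-\alpha)v\le\tfrac12D^E
\qquad(\alpha>\tfrac12),\\
(1-\alpha)\,d^I\le\delta^{D,\alpha}=\alpha\frac um+(1-\alpha)\frac vM\le d^I ,
\end{gather*}
and Corollary~\ref{examples} gives both constants. For optimality take
independent fair bits $\X,\Y$ and $\Z=(\X,\Y)$, the analogue of the sets in
\citet[Lemma~9]{KH}. With logarithms in base~2, both divergences equal $1$ on
$(\X,\Y)$. On each of the other two pairs, $\Delta^{S,\alpha}=1-\alpha$ and
$\delta^{D,\alpha}=(1-\alpha)/2$.
\end{proof}

\section{Prediction framework: around redundancy}\label{sec-pred}

Two covariables carrying nearly the same information should be nearly equally
far from a target $\Y$. Proposition~18 of \citet{CDR} quantifies this, with
separate computations for $\Delta$ and $\delta$. Once more, two values of $s$
in one inequality suffice.

\begin{proposition}
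Let $C$ be a complexity term, $\kappa_1,\kappa_2>0$ and
$\Y,\X_1,\X_2\in\Gamma$. Suppose that
$|C_{\Y,\X_1}-C_{\Y,\X_2}|\le\kappa_1|H_{\X_1}-H_{\X_2}|$.

\noindent$(i)$ Then
$|\Delta_{\Y,\X_1}-\Delta_{\Y,\X_2}|\le(1+\kappa_1)\,D^I_{\X_1,\X_2}$.

\noindent$(ii)$ If also
$\max(C_{\Y,\X_1},C_{\Y,\X_2})\ge\kappa_2\,C^I_{\X_1,\X_2}$, then
$|\delta_{\Y,\X_1}-\delta_{\Y,\X_2}|\le
\frac{1+\kappa_1}{\kappa_2}\,d^I_{\X_1,\X_2}$.
\end{proposition}

\begin{proof}
Both $H_{\X_1}-H_{\X_2}$ and, by \eqref{S}, $I_{\Y,\X_1}-I_{\Y,\X_2}$ are at
most $H_{\X_1|\X_2}$. By symmetry their absolute values are at most
$D^I_{\X_1,\X_2}$. Hence \eqref{affine} gives, for $0\le s\le1$,
\[
\big|(\delta_{\Y,\X_1}-s)\,C_{\Y,\X_1}-(\delta_{\Y,\X_2}-s)\,C_{\Y,\X_2}\big|
\le(1+\kappa_1)\,D^I_{\X_1,\X_2}.
\]
At $s=0$ this is $(i)$. For $(ii)$, number the covariables so that
$C_{\Y,\X_1}\ge C_{\Y,\X_2}$ and take $s=\delta_{\Y,\X_2}$. Since $D^I=d^IC^I$,
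\[
|\delta_{\Y,\X_1}-\delta_{\Y,\X_2}|\,C_{\Y,\X_1}
\le\frac{1+\kappa_1}{\kappa_2}\,d^I_{\X_1,\X_2}\,C_{\Y,\X_1}.
\]
This is $(ii)$ if $C_{\Y,\X_1}>0$. Otherwise
$\delta_{\Y,\X_1}=\delta_{\Y,\X_2}=0$.
\end{proof}

\end{document}
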